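# Rates of approachability in tracking games with first-order norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tracking game, a player chooses a point of a set $X$ at each stage and Nature chooses a distribution on $X$. The player wants her empirical distribution to stay close to Nature's average. We study this game for *first-order* norms, whose dual measures a test function by the size of its increments. Examples are the Cramér and 1-Wasserstein distances and the flow norms of a network.

If $X$ has $m$ points, the best constant in the $1/n$ rate against an adaptive Nature is within a factor $O(\log^2 m)$ of the worst error of offline rounding. If the norm is also Hilbertian and $X$ is compact, the minimax error at stage $n$ equals $(\varepsilon_1^2+\dots+\varepsilon_n^2)^{1/2}/n$ up to a universal constant, where the $\varepsilon_k$ are the packing distances of $X$. Blackwell's strategy attains this rate, and the target is fast approachable exactly when $\sum_k\varepsilon_k^2<\infty$.

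We also show that in any game with bounded payoffs and $I$ actions for the player, every deterministically approachable set is approachable at the rate $O(I/n)$.

## Introduction

Blackwell (1956) showed that an approachable convex set can be approached at the Euclidean rate $n^{-1/2}$, whatever the dimension and the number of actions. Mannor and Perchet (2013) asked when this rate can be improved using geometry alone, with no restriction on Nature. They gave sufficient conditions for the rate $1/n$, one being that the target is a polytope approachable in pure actions. They also gave a condition under which $n^{-1/2}$ is unavoidable.

Their question came from two examples. In the first, the player's empirical distribution must converge to a given distribution. In the second, it must follow the frequency of a binary outcome chosen by Nature. Both are *tracking games*, and both have the rate $1/n$. However, the constant in the first example grows with the number of actions, and the constant for polytopes depends on their angles. These bounds say little when the player has many actions, and nothing when she has infinitely many.

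Tracking games have been studied under several names. With finitely many actions they appear in the chairman assignment problem (Tijdeman, 1980) and in error diffusion. The greedy rule is known to keep the cumulative error bounded (Adler et al., 2005; Bernstein and Bouman, 2018), and acute simplices play a special role (Adler et al., 2017). In the related game of vector balancing, Bárány (1979) found an essentially optimal strategy and Czerwiński et al. (2026) analyzed the greedy one.

In a Hilbert space, against a constant Nature, Blackwell's strategy is the herding algorithm (Welling, 2009; Chen et al., 2010). Bach et al. (2012) showed that the usual proof of its $1/n$ rate breaks down in infinite dimension. Brown and Steinerberger (2020) and Kritzinger (2021) asked whether related greedy sequences on the circle and the interval nevertheless have the rate $\sqrt{\log n}/n$. Denktaş (2026) proved this for the second Bernoulli kernel on the circle, with a fixed uniform target.

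**Contributions.** We first show that, with finitely many actions, deterministic approachability is always fast. The target need not be a polytope or even convex, the norm is arbitrary, and the constant is linear in the number of actions.

Our main theorem identifies what replaces the number of actions in tracking games with a first-order norm. On a finite set, an adaptive Nature is at most polylogarithmically worse than a constant one announced in advance. In the Hilbertian case we determine the minimax rate at every horizon, on every compact set, up to a universal constant. This gives a necessary and sufficient condition for fast approachability in these games, and identifies all their intermediate rates.

## 1. Model and definitions

The player and Nature have action sets $\mathcal I$ and $\mathcal J$. The payoff $r$ is a bounded map from $\mathcal I\times\mathcal J$ to a real Banach space. At stage $n$ they simultaneously choose $i_n$ and $j_n$, and both actions are then observed. We write $\bar r_n$ for the average of the first $n$ payoffs and $d_{\mathcal C}$ for the distance to a nonempty set $\mathcal C$.

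**Definition 1** *The set $\mathcal C$ is* deterministically approachable *if some pure strategy makes $d_{\mathcal C}(\bar r_n)$ tend to $0$ uniformly over Nature's moves. It is* fast approachable *with constant $\kappa$ if some strategy $\sigma$ ensures $\mathbb E_{\sigma,\tau}[d_{\mathcal C}(\bar r_n)]\le\kappa/n$ for every $n$ and every strategy $\tau$ of Nature.*

### Tracking games

Let $X$ be a compact subset of a Banach space, with at least two points, and let $Y$ be its closed convex hull. In the tracking game on $X$, the player chooses $x_n\in X$ and Nature chooses $y_n\in Y$. The payoff is $x_n-y_n$ and the target is $\{0\}$. One can think of $x_n$ as a Dirac mass and of $y_n$ as a distribution. Set
$$S_n=\sum_{t=1}^n(x_t-y_t),\qquad v_n=\inf_\sigma\sup_\tau\ \mathbb E_{\sigma,\tau}\|\bar r_n\|,$$
and let $\kappa^*$ be the infimum of the constants of fast approachability.

We compare these values with two quantities that involve no game. The *offline rounding error* is
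$$\rho=\sup_{n\ge1}\ \sup_{y\in Y}\ \min_{x_1,\dots,x_n\in X}\|x_1+\dots+x_n-ny\|.$$
Since Nature may play a constant action, $\kappa^*\ge\rho$. The *packing distances* are
$$\varepsilon_k=\max_{z_0,\dots,z_k\in X}\ \min_{i\ne l}\|z_i-z_l\|,\qquad k\ge1.$$
They are nonincreasing and tend to $0$.

In a Hilbert space, *Blackwell's strategy* plays an optimal action of the game projected on $S_n$:
$$x_{n+1}\in\arg\min_{x\in X}\langle S_n,x\rangle. \tag{1}$$
Ties are broken arbitrarily.

### First-order norms

For a function $\varphi:X\to\mathbb R$, define the dual seminorm
$$N(\varphi)=\sup\Big\{\sum_xa_x\varphi(x)\ :\ \sum_xa_x=0,\ \Big\|\sum_xa_xx\Big\|\le1\Big\}\in[0,\infty],$$
where $a$ has finite support. By the Hahn–Banach theorem, whenever $\sum_x a_x=0$,
$$\Big\|\sum_xa_xx\Big\|=\sup_{N(\varphi)\le1}\ \sum_xa_x\varphi(x). \tag{2}$$

**Definition 2** *The norm is* first-order *on $X$ if $N(\psi)\le\sum_lN(\varphi_l)$ whenever finitely many functions $\psi,\varphi_1,\varphi_2,\dots$ satisfy*
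$$|\psi(x)-\psi(x')|\le\sum_l|\varphi_l(x)-\varphi_l(x')|\qquad\text{for all }x,x'\in X.$$

This is the normal contraction property of Dirichlet forms, stated for a general norm. It passes to subsets of $X$: extend each $\varphi_l$ by Hahn–Banach, and extend $\psi$ as a 1-Lipschitz function for the pseudometric on the right-hand side.

**Example 1 Networks.** Let $X$ consist of the Dirac masses at the vertices of a finite connected graph. Let $N(\varphi)$ be a weighted $\ell_p$ norm of the increments of $\varphi$ along the edges, and define the norm by (2). It is first-order.

- For $p=1$, it is the least congestion of a flow with prescribed divergence. On a path, this is the Kolmogorov distance.
- For $p=2$, its square is the electrical energy. On a complete graph, this gives the Euclidean norm of the first example of Mannor and Perchet (2013).
- For $p=\infty$, it is the 1-Wasserstein distance.

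Any other monotone norm of the absolute increments may be used. ■

**Example 2 Kernels on an interval.** Identify $x\in[0,1]$ with $\mathbb 1_{[x,1]}\in L^2[0,1]$. The norm is then the Cramér distance between distribution functions. It is first-order because $N(\varphi)^2=\int(\varphi')^2$.

The energy distances $\|\sum a_xx\|^2=-\frac12\sum a_xa_{x'}|x-x'|^\alpha$, with $0<\alpha<1$, are also first-order. Indeed, on the real line $N(\varphi)^2$ is a multiple of $\iint(\varphi(x)-\varphi(x'))^2|x-x'|^{-2-\alpha}\,dx\,dx'$. ■

### Main results

We begin with a statement about general games.

**Proposition 3** *Suppose that the player has $I<\infty$ actions, and let $\Delta$ be the diameter of the set of payoffs. If $\mathcal C$ is deterministically approachable, then some pure strategy ensures*
$$d_{\mathcal C}(\bar r_n)\le\frac{(I-1)\Delta}{n}$$
*for every $n$ and every sequence of moves of Nature.*

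In particular, every purely approachable B-set of Mannor and Perchet (2013) is fast approachable, whether or not it is a polytope.

**Theorem 4** *Consider a tracking game on a compact set $X$, with a norm that is first-order on $X$.*

*i. If $X$ has $m<\infty$ points, then*
$$\rho\ \le\ \kappa^*\ \le\ 32\,\lceil\log_2m\rceil\,(1+\ln m)\,\rho,$$
*and a pure strategy achieves the upper bound.*

*ii. If the norm is Hilbertian, then for every $n$,*
$$\frac{2^{-18}}{n}\Big(\sum_{k=1}^n\varepsilon_k^2\Big)^{1/2}\ \le\ v_n\ \le\ \frac1n\Big(\sum_{k=1}^n\varepsilon_k^2\Big)^{1/2}.$$
*Blackwell's strategy (1) achieves the upper bound for all $n$ and all moves of Nature. In particular, the target is fast approachable if and only if $\sum_k\varepsilon_k^2<\infty$.*

For Hilbertian first-order norms, this gives the following classification.

| Packing distances | $\sum_k\varepsilon_k^2<\infty$ | $\varepsilon_k\asymp k^{-1/2}$ | $\varepsilon_k\asymp k^{-\beta}$, $0<\beta<1/2$ |
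|---|---|---|---|
| Order of $v_n$ | $1/n$ | $\sqrt{\log n}/n$ | $n^{-1/2-\beta}$ |

In the lower bound of the second claim, Nature's strategy ignores the player's moves but depends on $n$.

## 2. Finitely many actions: Proof of Proposition 3

The player simulates a much longer play, in which each real reply of Nature is used many times. Keeping one pending item per action is reminiscent of the balancing strategy of Bárány (1979).

Let $\sigma$ be a pure strategy ensuring $d_{\mathcal C}(\bar r_M)\le\delta_M$ for all $M$, where $\delta_M\to0$. Averages of payoffs then come arbitrarily close to $\mathcal C$, so $d_{\mathcal C}(\bar r_n)\le\Delta$ under any strategy. We may therefore assume $n\ge I$.

Fix an integer $K$ and define a strategy $\sigma_K$ as follows. It runs a simulation of $\sigma$ and keeps, for each action $i$, a stock of replies that is initially empty. When $\sigma$ asks to play $i$:

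- If the stock of $i$ is nonempty, one reply is removed from it and given to $\sigma$.
- If it is empty, the simulation pauses. The player plays $i$ in the real game and puts $K$ copies of Nature's reply in the stock. The simulation then resumes.

Consider the pause that precedes real stage $n+1$. By then $nK$ copies have been created, and their average payoff is $\bar r_n$. One stock is empty, so at most $(I-1)K$ copies are unused. The simulation has thus lasted $M\ge K$ stages, and its average payoff is within $(I-1)\Delta/n$ of $\bar r_n$. Hence $\sigma_K$ ensures
$$d_{\mathcal C}(\bar r_n)\le\frac{(I-1)\Delta}n+\sup_{M\ge K}\delta_M.$$

Pure strategies are maps from finite sequences of replies to the finite set $\mathcal I$. They form a compact set in the product topology, so $(\sigma_K)$ has a cluster point. Along any given $n$ replies, this cluster point agrees with $\sigma_K$ for infinitely many $K$. It therefore satisfies the claimed bound. ■

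The constant is optimal up to a factor 4. Let $I$ be even, let the payoffs be the unit vectors of $\ell_1^I$, and let the target be their barycenter. At stage $n=I/2$ the distance is at least $1=I\Delta/(4n)$.

## 3. Tracking games: Proof of Theorem 4

We treat the first claim, then the upper bound of the second claim, then its lower bound.

### 3.1. Proof of the first claim

The first part gives a criterion for bounded error that is preserved by averaging. The second shows that each ordering of $X$ supplies a function satisfying the criterion. The third chooses an average of orderings.

FIRST PART. Call $h:\mathbb R^X\to[0,\infty)$ a *barrier* if
$$\sum_xw_x\big(\varphi_x(x)-\min\varphi_x\big)\le\sum_xw_xh(\varphi_x)-h(\bar\varphi) \tag{3}$$
for all functions $(\varphi_x)_{x\in X}$ and every distribution $w$ on $X$ that is supported on the minimizers of $\bar\varphi=\sum_xw_x\varphi_x$. An average of barriers is a barrier.

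**Lemma 5** *If $h$ is a barrier, some pure strategy ensures $\|S_n\|\le\sup_{N(\varphi)\le1}h(\varphi)$ for all $n$.*

**Proof.** Represent $y_t$ by a distribution $\mu_t$ on $X$, and put $a_n=\sum_{t\le n}(\delta_{x_t}-\mu_t)\in\mathbb R^X$. By (2), it suffices to maintain
$$\langle a_n,\varphi\rangle\le h(\varphi)\qquad\text{for all }\varphi\in\mathbb R^X. \tag{4}$$
This holds for $n=0$. Suppose that it holds at stage $n$ and that no action guarantees it at stage $n+1$. Then for each $x$ there is a function $\varphi_x$ with
$$\langle a_n,\varphi_x\rangle+\varphi_x(x)-\min\varphi_x>h(\varphi_x).$$
By Kakutani's fixed point theorem, some distribution $w$ is supported on the minimizers of $\bar\varphi=\sum_xw_x\varphi_x$. Averaging the last inequality under $w$ and using (3) gives $\langle a_n,\bar\varphi\rangle>h(\bar\varphi)$. This contradicts (4). ■

SECOND PART. For an ordering $\pi=(z_1,\dots,z_m)$ of $X$, set
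$$\mathrm{TV}_\pi(\varphi)=\sum_{l<m}|\varphi(z_{l+1})-\varphi(z_l)|.$$
Split $X$ into two consecutive blocks whose sizes differ by at most one, and repeat until all blocks are singletons. This gives a binary tree of blocks $B$. Define
$$h_\pi(\varphi)=2\sum_B\big(\max_B\varphi-\min_B\varphi\big).$$
Blocks of equal depth are disjoint intervals, and singletons contribute nothing. Hence
$$h_\pi\le2\lceil\log_2m\rceil\,\mathrm{TV}_\pi. \tag{5}$$

We claim that $h_\pi$ is a barrier. Take $w$ and $(\varphi_x)$ as in (3), and write $\mathbb E$ for the average over $x$ under $w$. Let $B'$ denote the parent of a block $B\ne X$, and call $B$ *active* if $\min_B\bar\varphi=\min_{B'}\bar\varphi$.

If $w_x>0$, every block $B\neq X$ containing $x$ is active. Telescoping from $\{x\}$ up to $X$, and then adding nonnegative terms, gives
$$\varphi_x(x)-\min\varphi_x\le\sum_{B\text{ active}}\big(\min_B\varphi_x-\min_{B'}\varphi_x\big).$$
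For an active block, $\mathbb E\min_B\varphi_x\le\min_B\bar\varphi=\min_{B'}\bar\varphi$. Each parent has two children, so
$$\mathbb E\big[\varphi_x(x)-\min\varphi_x\big]\le2\sum_B\big(\min_B\bar\varphi-\mathbb E\min_B\varphi_x\big)\le\mathbb E\,h_\pi(\varphi_x)-h_\pi(\bar\varphi).$$
Here we used the concavity of the minimum and the convexity of the maximum. This proves the claim.

THIRD PART. We now find a distribution over orderings under which every test function has small variation. This is a fractional version of the spanning paths of low crossing number of Chazelle and Welzl (1989).

Take finitely many functions $\varphi_l$ with $N(\varphi_l)\le1$, and convex weights $\lambda_l$. Define the pseudometric
$$d(x,x')=\sum_l\lambda_l|\varphi_l(x)-\varphi_l(x')|.$$
Since the norm is first-order, every function $\psi$ that is 1-Lipschitz for $d$ has $N(\psi)\le1$.

Suppose that $k+1$ points are at mutual $d$-distance at least $s>0$. Let $y$ be their barycenter and $t=\lfloor(k+1)/2\rfloor$. Given any $x_1,\dots,x_t$, the function $\psi=d(\cdot,\{x_1,\dots,x_t\})$ is at least $s/2$ at $k+1-t$ of these points. By (2),
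$$\|x_1+\dots+x_t-ty\|\ge\frac{t(k+1-t)}{k+1}\cdot\frac s2\ge\frac{ks}8. \tag{6}$$
Thus among any $k+1$ points, two are within $d$-distance $8\rho/k$.

Join the two closest points of $X$, discard one of them, and repeat. This builds a spanning tree of $d$-length at most $8\rho(1+\ln m)$. A depth-first traversal gives an ordering $\pi$ with
$$\sum_l\lambda_l\mathrm{TV}_\pi(\varphi_l)\le D:=16\rho(1+\ln m).$$

So the convex hull of the vectors $(\mathrm{TV}_\pi(\varphi))_\pi$, for $N(\varphi)\le1$, is disjoint from the open convex set where all coordinates exceed $D$. A separating hyperplane gives a distribution $p$ over orderings such that
$$\sum_\pi p_\pi\mathrm{TV}_\pi(\varphi)\le D\qquad\text{whenever }N(\varphi)\le1.$$
Lemma 5, applied to the barrier $\sum_\pi p_\pi h_\pi$, and inequality (5) prove the first claim. ■

### 3.2. Proof of the upper bound in the second claim

From now on the norm is Hilbertian. Let $V$ be the closed span of $X-X$. By the Riesz theorem, $N(\varphi)<\infty$ exactly when $\varphi(x)=\langle q,x\rangle+c$ for some $q\in V$ and $c\in\mathbb R$. Let $\mathcal H$ be the space of these functions and write $\nabla\varphi=q$, so that $N(\varphi)=\|\nabla\varphi\|$. The same affine formula defines $\varphi(y)$ for $y\in Y$. If $\varphi\ge0$ on $X$, then $\varphi\ge0$ on $Y$.

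Definition 2 gives $N(T\circ\varphi)\le N(\varphi)$ for every 1-Lipschitz map $T:\mathbb R\to\mathbb R$. This is the only consequence of it that we use below, so the second claim also covers the resistance forms of Kigami (2001) on compact resistance spaces.

In particular, $\mathcal H$ is stable under absolute values and finite minima, taken pointwise on $X$. Moreover,
$$\langle\nabla\varphi,\nabla\psi\rangle\le0\quad\text{if }\varphi,\psi\in\mathcal H\text{ are nonnegative and }\varphi\psi=0\text{ on }X, \tag{7}$$
because in that case $N(\varphi+\psi)=N(|\varphi-\psi|)\le N(\varphi-\psi)$.

Blackwell's argument charges each stage the squared norm of its payoff. The next lemma charges it only the squared distance to the nearest action played later.

**Lemma 6** *Under strategy (1), for every $n$ and all moves of Nature,*
$$\|S_n\|^2\le\sum_{t=1}^nd_t^2,\qquad\text{where } d_t=\min_{t<s\le n+1}\|x_t-x_s\|.$$

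**Proof.** For $0\le t\le n$, let $f_t(x)=\langle S_t,x-x_{t+1}\rangle$. By (1), $f_t$ is nonnegative on $X$, and it vanishes at $x_{t+1}$. Define
$$\varphi_t=\min(f_t,\dots,f_n),\qquad\theta_t=2\langle\nabla\varphi_t,S_t\rangle-\|\nabla\varphi_t\|^2.$$
Then $\theta_0\le0$ and $\theta_n=\|S_n\|^2$. It suffices to prove $\theta_t-\theta_{t-1}\le d_t^2$.

Let $g=\varphi_t-f_{t-1}$, with positive and negative parts $g^+$ and $g^-$. Since $\varphi_{t-1}-f_{t-1}=-g^-$ and $\nabla f_{t-1}=S_{t-1}$,
$$\theta_{t-1}=\|S_{t-1}\|^2-\|\nabla g^-\|^2,\qquad\theta_t=\|S_{t-1}\|^2-\|\nabla g\|^2+2\varphi_t(x_t)-2\varphi_t(y_t).$$
We have $\varphi_t(y_t)\ge0$, and (7) gives $\|\nabla g\|^2\ge\|\nabla g^+\|^2+\|\nabla g^-\|^2$. Therefore
$$\theta_t-\theta_{t-1}\le2\varphi_t(x_t)-\|\nabla g^+\|^2.$$
The function $g^+$ equals $\varphi_t(x_t)$ at $x_t$ and vanishes at $x_{t+1},\dots,x_{n+1}$. Hence $\varphi_t(x_t)\le d_t\|\nabla g^+\|$, and the right-hand side is at most $d_t^2$. ■

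Suppose that $k$ of the numbers $d_t$ are at least $d$. The corresponding points $x_t$, together with $x_{n+1}$, are then $k+1$ points at mutual distance at least $d$. So the $k$-th largest $d_t$ is at most $\varepsilon_k$, and Lemma 6 gives $\|S_n\|^2\le\sum_{k\le n}\varepsilon_k^2$. ■

### 3.3. Proof of the lower bound in the second claim

The first part constructs test functions with disjoint supports, so that one action can affect only one of them. In the second part, Nature perturbs many of these functions when too few stages remain to repair them. She does this once at each scale, and the errors add orthogonally, in the spirit of Roth (1954).

FIRST PART.

**Lemma 7** *Let $Z\subset X$ consist of $2M$ points at mutual distance at least $\varepsilon>0$. There are a set $Z'\subset Z$ of $M$ points and nonnegative functions $(b_z)_{z\in Z'}$ in $\mathcal H$ such that:*

*a) $b_z(z)=1$, and $b_z=0$ on $Z\setminus\{z\}$;*

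*b) at each point of $X$, at most one $b_z$ is nonzero;*

*c) $\|\sum_z\alpha_z\nabla b_z\|^2\le32\,\varepsilon^{-2}\sum_z\alpha_z^2$ for all $\alpha\in\mathbb R^{Z'}$.*

**Proof.** For $z\in Z$, the function $x\mapsto\min_{z'\in Z\setminus\{z\}}|\langle z-z',x-z'\rangle|$ belongs to $\mathcal H$. It is positive at $z$ and zero on the rest of $Z$. So $Z$ is affinely independent. Every function on $Z$ therefore has a unique extension in $\mathcal H$ of least seminorm, namely the one with gradient in $V_Z=\mathrm{span}(Z-Z)$.

Let $h_z$ be this extension of the indicator of $z$. By linearity, $\sum_zh_z=1$. The function $|h_z|$ is an extension of no larger seminorm, so $h_z\ge0$.

For $z\ne z'$, the function $|h_z-h_{z'}|$ agrees on $Z$ with the least extension $h_z+h_{z'}$. Thus $N(h_z+h_{z'})\le N(h_z-h_{z'})$, that is,
$$c_{zz'}:=-\langle\nabla h_z,\nabla h_{z'}\rangle\ge0.$$

Since $\sum_z\nabla h_z=0$, we have $\|\nabla h_z\|^2=\sum_{z'\ne z}c_{zz'}$. Every $q\in V_Z$ equals $\sum_z\langle q,z\rangle\nabla h_z$, so
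$$\|q\|^2=\sum_{\{z,z'\}}c_{zz'}\langle q,z-z'\rangle^2.$$
Summing over an orthonormal basis of $V_Z$ gives the identity of Foster (1949):
$$\sum_{\{z,z'\}}c_{zz'}\|z-z'\|^2=2M-1.$$
Hence $\sum_z\|\nabla h_z\|^2\le4M/\varepsilon^2$, and we can choose a set $Z'$ of $M$ points with $\|\nabla h_z\|^2\le4/\varepsilon^2$.

Put $b_z=(2h_z-1)^+$. Properties a) and b) follow, and $\|\nabla b_z\|^2\le16/\varepsilon^2$. Finally, (7) gives
$$\Big\|\sum_z\alpha_z\nabla b_z\Big\|^2\le2\sum_z\alpha_z^2\|\nabla b_z\|^2-\Big\|\sum_z|\alpha_z|\nabla b_z\Big\|^2,$$
which implies c). ■

SECOND PART. Fix $n$ and let $L=256$. Let $J$ be the largest integer with $1+L+\dots+L^J\le n$. The play ends with consecutive phases numbered $J,J-1,\dots,0$, and phase $j$ lasts $L^j$ stages. Set
$$M_j=L^{j+1},\qquad e_j=\varepsilon_{2M_j-1}.$$

*Nature's strategy.* Before these phases, and in any phase with $e_j=0$, Nature plays a fixed point. If $e_j>0$, apply Lemma 7 to $2M_j$ points at mutual distance at least $e_j$, and pick $z_0\in Z\setminus Z'$. Nature draws fresh independent uniform signs $(\xi_z)_{z\in Z'}$. Throughout phase $j$ she plays
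$$z_0+\sum_{z\in Z'}\frac{1+\xi_z}{2M_j}(z-z_0)\in Y.$$

Let $W_j$ be the span of the gradients $\nabla b_z$ of the phases with index less than $j$. Let $P_j$ be the orthogonal projection onto $W_{j+1}\cap W_j^\perp$. These spaces are deterministic and mutually orthogonal, so $\|S_n\|^2\ge\sum_j\|P_jS_n\|^2$. We claim that against every strategy of the player,
$$\mathbb P\big(\|P_jS_n\|^2\ge\omega_j\big)\ge\frac12,\qquad\text{where }\omega_j=\frac{M_je_j^2}{256L^2}. \tag{8}$$

*Proof of the claim.* We may assume $e_j>0$. Write $M=M_j$ and consider the vector $u\in\mathbb R^{Z'}$ with coordinates
$$u_z=\langle\nabla b_z,S_n\rangle=\sum_{t\le n}\big(b_z(x_t)-b_z(y_t)\big).$$
Let $U=\{(\langle\nabla b_z,q\rangle)_z:q\in W_j\}$. Its dimension is at most $\sum_{i<j}M_i\le2M/L$. If $\alpha\perp U$, then $\sum_z\alpha_z\nabla b_z$ lies in the range of $P_j$. Property c) therefore yields
$$\|P_jS_n\|^2\ge\frac{e_j^2}{32}\,\mathrm{dist}(u,U)^2. \tag{9}$$

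By property a), Nature's moves in phase $j$ contribute $-(1+\xi_z)/(2L)$ to $u_z$. We can thus write
$$u=u'+u''-\frac{\xi}{2L},$$
where $u''$ is the contribution of the player's moves from the start of phase $j$ onward. The vector $u'$ depends only on the play before phase $j$ and on Nature's later signs, so it is independent of $\xi$.

At most $2M/L$ stages contribute to $u''$. By property b), it is supported on some set $A$ of $2M/L$ coordinates. Consequently,
$$\mathrm{dist}(u,U)\ge\frac1{2L}\min_{|A|=2M/L}\mathrm{dist}(\xi,F_A),\qquad\text{where } F_A=U+\mathbb Ru'+\mathbb R^A. \tag{10}$$

Condition on $u'$. Each $F_A$ is then a fixed subspace of dimension $k\le5M/L$. Let $\Pi$ be the projection onto it, and let $G$ be an independent standard Gaussian vector. Using $\cosh s\le e^{s^2/2}$,
$$\mathbb E\,e^{\|\Pi\xi\|^2/4}=\mathbb E\,e^{\langle\Pi G,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi G\|^2/4}=2^{k/2}.$$
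Since $\mathrm{dist}(\xi,F_A)^2=M-\|\Pi\xi\|^2$, this squared distance is below $M/2$ with probability at most $2^{k/2}e^{-M/8}$.

There are at most $(eL/2)^{2M/L}$ sets $A$. The probability that this happens for one of them is therefore at most
$$\exp\Big(M\Big[\frac{2\ln(eL/2)+\frac52\ln2}{L}-\frac18\Big]\Big)\le e^{-M/16}\le\frac12.$$
With (9) and (10), this proves (8).

*Summing the scales.* Let $\Omega=\sum_j\omega_j$, and let $\Omega'$ be the sum of those $\omega_j$ for which the event in (8) occurs. If $\Omega>0$, then $\|S_n\|\ge\sqrt{\Omega'}\ge\Omega'/\sqrt\Omega$. Taking expectations gives $nv_n\ge\sqrt\Omega/2$.

We also have $nv_n\ge\varepsilon_1/2$, because Nature can instead draw her last move uniformly from two points at distance $\varepsilon_1$.

By the choice of $J$, we have $n<2M_J$. Grouping the indices $k\ge 2L-1$ into the intervals $[2M_j-1,\,2M_{j+1}-2]$ gives
$$\sum_{k\le n}\varepsilon_k^2\le2L\varepsilon_1^2+2L\sum_{j\le J}M_je_j^2=2L\varepsilon_1^2+512L^3\,\Omega\le2^{34}(2nv_n)^2.$$
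This is the lower bound. ■

## 4. Insights and examples

**Example 3 The interval.** For the Cramér distance, $\varepsilon_k^2=1/k$. Whatever distribution functions $F_1,F_2,\dots$ Nature chooses on $[0,1]$, Blackwell's strategy ensures
$$\int_0^1\Big(\#\{t\le n:x_t\le s\}-\sum_{t\le n}F_t(s)\Big)^2ds\le1+\frac12+\dots+\frac1n.$$
No strategy improves the resulting order $\sqrt{\log n}/n$, even if it randomizes and knows the horizon. For the energy distances of Example 2 on $[0,1]$, we have $\varepsilon_k^2=k^{-\alpha}$ and $v_n\asymp n^{-(1+\alpha)/2}$. ■

**Example 4 All the rates in the formula occur.** Let $(a_k)$ be positive and nonincreasing with limit $0$. Let $X$ consist of the origin and of orthogonal vectors $z_k$ of lengths $a_k$. Then
$$N(\varphi)^2=\sum_k\frac{(\varphi(z_k)-\varphi(0))^2}{a_k^2},$$
so the norm is first-order. Since $a_k\le\varepsilon_k\le\sqrt2\,a_k$, we get $v_n\asymp(a_1^2+\dots+a_n^2)^{1/2}/n$. ■

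**Example 5 The Wasserstein distance.** The idea of Lemma 6 is not confined to Hilbert spaces. Let $X$ be a compact metric space with the 1-Wasserstein norm. Let $f_t$ maximize $\int\varphi\,dS_t$ over 1-Lipschitz functions, normalized so that $\min f_t=0$. The player chooses a zero of $f_t$ as $x_{t+1}$.

For every 1-Lipschitz $\varphi$, the optimality of $f_t$ gives
$$\int\min(\varphi,f_t)\,dS_t=\int\big(\varphi+f_t-\max(\varphi,f_t)\big)\,dS_t\ge\int\varphi\,dS_t.$$
With $\varphi_t$ and $d_t$ defined as in Lemma 6, it follows that
$$\int\varphi_t\,dS_t\le\int\varphi_t\,dS_{t-1}+\varphi_t(x_t)\le\int\varphi_{t-1}\,dS_{t-1}+d_t.$$
Hence $\|S_n\|\le\sum_{k\le n}\varepsilon_k$. Inequality (6), applied to the metric of $X$, bounds this sum by $8(1+\ln n)\max_{t\le n}tv_t$. So the largest cumulative error up to stage $n$ is within a logarithmic factor of optimal. ■

**Example 6 Limits of the theorem.** At least one logarithm is needed in the first claim. On a star with $m-1$ leaves and unit weights, the norm with $p=1$ is the largest error at a leaf, and $\rho\le1$. Nature can use the cup-game strategy (see Dietz and Sleator, 1987). At stage $t$ she plays uniformly on $m-t$ leaves that the player has not yet chosen, and these sets are nested. After $m-2$ stages some leaf has deficit $\frac12+\dots+\frac1{m-1}$. Hence $\kappa^*\ge\ln m-1$.

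The second claim fails without the first-order assumption. If $X$ is a Euclidean disc, then $\sum_k\varepsilon_k^2=\infty$. Yet the player keeps $S_n$ bounded by copying Nature's last move. ■

## 5. Conclusion

In tracking games with a Hilbertian first-order norm, the packing distances determine the rate of approachability, and Blackwell's strategy attains it without knowing them. Three questions remain open here.

1. For general first-order norms, our result concerns the constant of fast approachability on a finite set, and the strategy is not claimed to be efficient. One would like an efficient strategy and a sharp bound at each horizon.
2. We do not know whether $\kappa^*\le\rho\cdot\mathrm{polylog}(m)$ holds for every norm. Lemma 5 needs no assumption on the norm, so it would suffice to construct small barriers.
3. Our lower bound lets Nature know the horizon. We do not know whether a single strategy of Nature can force the same order at all stages.

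## References

R. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser. Convex dynamics and applications. *Ergodic Theory and Dynamical Systems*, 25, 2005.

R. Adler, T. Nowicki, G. Świrszcz, C. Tresser, and S. Winograd. Error diffusion on acute simplices: invariant tiles. *Israel Journal of Mathematics*, 221, 2017.

F. Bach, S. Lacoste-Julien, and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. In *Proceedings of ICML*, 2012.

I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 26:115–126, 1979.

A. Bernstein and N. J. Bouman. Average point pursuit using the greedy algorithm: theory and applications. arXiv:1811.07734, 2018.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

L. Brown and S. Steinerberger. Positive-definite functions, exponential sums and the greedy algorithm: a curious phenomenon. *Journal of Complexity*, 61:101485, 2020.

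B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4:467–489, 1989.

Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. In *Proceedings of UAI*, 2010.

W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

K. B. Denktaş. Logarithmic growth of Bernoulli energy for greedy sequences on the circle. arXiv:2612.03754, 2026.

P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *Proceedings of STOC*, 1987.

R. M. Foster. The average impedance of an electrical network. In *Reissner Anniversary Volume*, pages 333–340, 1949.

J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

R. Kritzinger. Uniformly distributed sequences generated by a greedy minimization of the $L_2$ discrepancy. arXiv:2109.06298, 2021.

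S. Mannor and V. Perchet. Approachability, fast and slow. In *Proceedings of COLT*, JMLR Workshop and Conference Proceedings 30, 2013.

K. F. Roth. On irregularities of distribution. *Mathematika*, 1:73–79, 1954.

R. Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32:323–330, 1980.

M. Welling. Herding dynamical weights to learn. In *Proceedings of ICML*, 2009.
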